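# SHORT PROOFS FOR THE OPTIMAL DRIFT AND THE OPTIMAL STRATIFICATION DIRECTION IN GAUSSIAN MONTE CARLO

Claude

*Autonomous unpublished manuscript*

This paper gives an elementary proof of the main theorem of Glasserman, Heidelberger, and Shahabuddin (1999), which determines when a change of drift is asymptotically optimal for importance sampling. As in that work, the log-payoff is continuous and is bounded above by $c_1+c_2z'z$, with $c_2<1/4$, on a closed set $D$; the price is assumed to be nonzero. One two-sided inequality replaces the large deviations principle, Varadhan's lemma, and the extension of that lemma needed in the original argument. The published statement is false for some closed sets. We prove it for every closed $D$ after deleting the parts of $D$ that locally have zero volume, which deletes nothing if $D$ is the closure of an open set. We also reprove the companion theorem on the best stratification direction for $\exp(\frac12z'Az)$, with $A$ symmetric and all eigenvalues below $1/2$, using one scalar Gaussian integral.

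KEY WORDS: importance sampling, stratified sampling, Laplace's method, likelihood ratio

## 1. INTRODUCTION

This paper simplifies the theory behind the variance reduction method of Glasserman, Heidelberger, and Shahabuddin (1999), henceforth GHS. The method estimates the mean of a payoff $e^{F(Z)}\mathbf 1_D(Z)$, where $Z$ is a standard normal vector in $\mathbf R^n$. It moves the mean of $Z$ to a point of $D$ that maximizes

$$\psi(z)=F(z)-\tfrac12z'z,$$

and it then stratifies a linear combination $u'Z$. The main result of GHS, their Theorem 2.1, is a necessary and sufficient condition for this drift to be asymptotically optimal. Their other theorem, Theorem 4.1, finds the best $u$ when $F$ is a quadratic form. We prove both without using any result of that paper.

A typical example is an Asian call in the Black–Scholes model, with discounted payoff $G=e^{-rT}(\bar S-K)^+$. Here $F=\log G$ is continuous as a map into $[-\infty,\infty)$ and grows at most linearly, and $D$ can be taken to be the closure of the open set $\{G>0\}$. For closures of open sets we prove the main theorem exactly as published. For arbitrary closed sets it needs a correction, because an isolated point of $D$ can change the maximum of $\psi$ without changing any expectation. Section 2 makes the correction and shows by example that one is required.

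The earlier treatments of the drift problem that we know use large deviations theory. Conditions for the efficiency of an exponential change of measure in rare event simulation appear in Chen et al. (1993), Sadowsky (1996), and Dieker and Mandjes (2005). GHS begin from the Gaussian large deviations principle, adapt Varadhan's lemma to restricted domains and to functions taking the value $-\infty$, and check its moment condition. Guasoni and Robertson (2008) carry this approach to continuous time; see also Pham (2007). In finite dimensions these tools can be dropped, since both moments of the estimator are Lebesgue integrals of a $(1/\epsilon)$th power. The estimate we use for such integrals is classical: it is the usual proof that $L^p$ norms tend to the $L^\infty$ norm (e.g., Rudin 1987, Chap. 3, Exercise 4). GHS themselves use Laplace's method as motivation, and our use of Jensen's inequality and of completing the square follows theirs.

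The stratification theorem is quoted in Jourdain, Lapeyre, and Sabino (2010), and its direction is a benchmark in Etoré et al. (2008). The only earlier proof we know is the one in GHS. It uses block determinants and Schur's majorization theorem, and one of its steps is invalid (see the Appendix). We use instead the standard fact that the conditional expectation of a likelihood ratio is the likelihood ratio of the marginals (see Kullback and Leibler 1951). The problem then becomes one of finding the projection that maximizes the chi-square divergence between two centered normal laws. Eigenvector solutions to problems of that type are known in discriminant analysis; see Dwivedi, Wang, and Tajer (2022) and, for Kullback–Leibler divergence, the account in Chen and Kortje (2024). What we add is the reduction of the stratification problem to this form.

Section 2 proves the main theorem, and Section 3 treats stratification. Section 4 compares the proofs with the originals. An Appendix covers several simultaneous directions and the invalid step just mentioned.

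## 2. IMPORTANCE SAMPLING

### 2.1. Preliminaries

Throughout, $Z\sim N(0,I_n)$, a prime denotes transpose, and $\|z\|^2=z'z$. Fix a closed set $D\subseteq\mathbf R^n$ and a continuous function $F:\mathbf R^n\to[-\infty,\infty)$. The quantity to be estimated is

$$\alpha(\epsilon)=E\big[e^{F(\sqrt\epsilon Z)/\epsilon}\,\mathbf 1_D(\sqrt\epsilon Z)\big]=(2\pi\epsilon)^{-n/2}\int_De^{\psi(z)/\epsilon}\,dz,\qquad\epsilon>0. \tag{2.1}$$

The following definition, taken from GHS, divides by $\alpha(\epsilon)$. It therefore presupposes that $\alpha(\epsilon)>0$ or, equivalently, that the price $\alpha(1)$ is positive.

DEFINITION 2.1. A family of estimators $\hat\alpha(\epsilon)$ is *asymptotically relatively unbiased* if $E[\hat\alpha(\epsilon)]/\alpha(\epsilon)\to1$ as $\epsilon\to0$. It is *asymptotically optimal* if, among all such families, it minimizes the rate $\limsup_{\epsilon\to0}\epsilon\log E[\hat\alpha^2(\epsilon)]$.

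Giving $Z$ the drift $\mu/\sqrt\epsilon$ amounts to replacing $\sqrt\epsilon Z$ with $X\sim N(\mu,\epsilon I_n)$. After multiplication by the likelihood ratio, the estimator is

$$\hat\alpha_\mu(\epsilon)=e^{[F(X)-\mu'X+\frac12\mu'\mu]/\epsilon}\,\mathbf 1_D(X)=e^{[\psi(X)+\frac12\|X-\mu\|^2]/\epsilon}\,\mathbf 1_D(X).$$

GHS call this the $\mu/\sqrt\epsilon$-IS estimator. The density of $X$ is $(2\pi\epsilon)^{-n/2}e^{-\|z-\mu\|^2/(2\epsilon)}$, so the estimator has mean (2.1) and second moment

$$E[\hat\alpha_\mu^2(\epsilon)]=(2\pi\epsilon)^{-n/2}\int_De^{[2\psi(z)+\frac12\|z-\mu\|^2]/\epsilon}\,dz. \tag{2.2}$$

Let $D_0$ consist of those points of $D$ all of whose neighborhoods meet $D$ in positive volume. Equivalently, $D_0$ is what remains of $D$ after removing every open ball with rational center and radius that meets $D$ in zero volume. Hence $D_0$ is closed and $D\setminus D_0$ has zero volume. If $D$ is the closure of an open set, then $D_0=D$.

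### 2.2. Laplace's Estimate

LEMMA 2.1. *Let $h:\mathbf R^n\to[-\infty,\infty)$ be continuous, with $\int_De^h\,dz>0$ and $h(z)\le a-b\|z\|^2$ on $D$ for some $a$ and some $b>0$. Then $h$ attains a finite maximum $M$ on $D_0$, and*

$$\lim_{\epsilon\to0}\epsilon\log\int_De^{h(z)/\epsilon}\,dz=M.$$

*Proof.* The function $h$ is finite somewhere on $D_0$, and the sets $D_0\cap\{h\ge t\}$ are compact, so the maximum exists and is finite. For $t<M$ the open set $\{h>t\}$ contains a point of $D_0$, and so it meets $D$ in a volume $w_t>0$. For $0<\epsilon<1$,

$$w_t\,e^{t/\epsilon}\ \le\ \int_De^{h/\epsilon}\,dz\ \le\ e^{M/\epsilon}\int_De^{h-M}\,dz, \tag{2.3}$$

where the upper bound holds because $h-M\le0$ almost everywhere on $D$. The last integral is finite and does not depend on $\epsilon$. Apply $\epsilon\log$, let $\epsilon\to0$, and then let $t\uparrow M$. □

### 2.3. Asymptotic Optimality

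When $D_0=D$, the next result is Theorem 2.1 of GHS.

THEOREM 2.1. *Let $D$ be closed, let $F:\mathbf R^n\to[-\infty,\infty)$ be continuous, and let $\alpha(1)>0$. Assume that $F(z)\le c_1+c_2z'z$ on $D$, with $c_2<1/4$. Then $\psi$ attains its maximum over $D_0$, and every maximizer $\mu$ has the following properties.*

(i) *$\epsilon\log\alpha(\epsilon)\to\psi(\mu)$ as $\epsilon\to0$.*

(ii) *The family $\hat\alpha_\mu(\epsilon)$ is asymptotically optimal if and only if*

$$\psi(\mu)\ge\psi(z)+\tfrac14\|z-\mu\|^2\qquad\text{for all }z\in D_0. \tag{2.4}$$

(iii) *If (2.4) holds, then $\mu$ is the only maximizer.*

*Proof.* Since $\epsilon\log(2\pi\epsilon)\to0$, the factors in front of the integrals in (2.1) and (2.2) do not affect the rates. Lemma 2.1 with $h=\psi$ gives the existence of $\mu$ and (i).

Every asymptotically relatively unbiased family satisfies

$$E[\hat\alpha^2(\epsilon)]\ge(E[\hat\alpha(\epsilon)])^2=(1+o(1))\,\alpha^2(\epsilon),$$

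and the constant estimator $\alpha(\epsilon)$ has second moment $\alpha^2(\epsilon)$. By (i), the smallest possible rate is therefore $2\psi(\mu)$.

On $D$, the function $h(z)=2\psi(z)+\frac12\|z-\mu\|^2$ is at most $(2c_2-\frac12)\|z\|^2$ plus an affine function, and $2c_2-\frac12<0$. Lemma 2.1 thus applies to (2.2) and shows that the rate of $\hat\alpha_\mu$ is

$$\max_{z\in D_0}\big\{2\psi(z)+\tfrac12\|z-\mu\|^2\big\}.$$

This is at most $2\psi(\mu)$ exactly when (2.4) holds, which proves (ii). Finally, (2.4) gives $\psi(z)<\psi(\mu)$ for every $z\ne\mu$ in $D_0$, which proves (iii). □

REMARKS 2.1. (i) The published statement has $D$ in place of $D_0$, and in that form it is false. Take $n=1$, $F\equiv0$, and $D=\{0\}\cup[1,\infty)$. The maximizer over $D$ is $\mu=0$, and the inequality in (2.4) holds throughout $D$. However, $\epsilon\log\alpha(\epsilon)\to-\frac12\ne\psi(0)$. Moreover, $\hat\alpha_0$ is an indicator, so its rate is $-\frac12$, whereas the optimal rate is $-1$. Both the limit and the sufficiency of the condition fail.

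(ii) Necessity can fail too. Take $F\equiv0$ and $D=\{-2\}\cup[1,\infty)$, so that $\mu=1$. The inequality in (2.4) reads $(z+3)(z-1)\ge0$. It holds on $D_0=[1,\infty)$, so $\hat\alpha_1$ is asymptotically optimal, yet it is violated at $-2\in D$.

(iii) Passing to $D_0$ excludes no estimation problem. It leaves $\alpha(\epsilon)$ unchanged and alters each $\hat\alpha_\mu(\epsilon)$ only on an event of probability zero. No regularity of the boundary is needed, and $D$ may have empty interior.

(iv) The bound on $c_2$ is sharp. For $F(z)=\frac14z'z$ and $D=\mathbf R^n$, condition (2.4) holds with $\mu=0$, but the second moment (2.2) is infinite.

## 3. OPTIMAL STRATIFICATION

### 3.1. Preliminaries

Let $A$ be a symmetric $n\times n$ matrix with eigenvalues $\lambda_1,\dots,\lambda_n$, all less than $1/2$, and orthonormal eigenvectors $v_1,\dots,v_n$. Put $f(z)=\exp(\frac12z'Az)$. GHS measure the variance that survives fine stratification along a unit vector $u$ by

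$$V(u)=E\big[\mathrm{Var}[f(Z)\mid u'Z]\big]=E[f^2(Z)]-E\big[(E[f(Z)\mid u'Z])^2\big], \tag{3.1}$$

and they seek its minimum.

Write $\phi_S$ for the centered normal density with covariance $S$, in any dimension. Combining exponents gives

$$f\,\phi_I=c\,\phi_\Sigma,\qquad\Sigma=(I-A)^{-1},\quad c=\det(I-A)^{-1/2}. \tag{3.2}$$

Integrating the same identity with $2A$ in place of $A$ gives $E[f^2(Z)]=\det(I-2A)^{-1/2}$. The matrix $B=\Sigma-I$ has eigenvectors $v_i$ and eigenvalues

$$\beta_i=\frac{\lambda_i}{1-\lambda_i}\in(-1,1).$$

### 3.2. Optimal Directions

The last assertion of the next result is Theorem 4.1 of GHS. Their assumption that $A$ is nonsingular is not needed.

THEOREM 3.1. *Let $A$ be symmetric with all eigenvalues less than $1/2$. For every unit vector $u$,*

$$V(u)=\det(I-2A)^{-1/2}-\frac{\det(I-A)^{-1}}{\sqrt{1-(u'Bu)^2}}. \tag{3.3}$$

*Consequently, $v_j$ minimizes $V$ over unit vectors whenever $j$ maximizes $(\lambda_j/(1-\lambda_j))^2$.*

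*Proof.* Under the density $\phi_\Sigma$, the variable $u'z$ is centered normal with variance $s=1+u'Bu\in(0,2)$. By (3.2), for every bounded measurable $g$,

$$E[f(Z)g(u'Z)]=c\int g(x)\phi_s(x)\,dx=E\Big[c\,\frac{\phi_s(u'Z)}{\phi_1(u'Z)}\,g(u'Z)\Big].$$

Hence $E[f(Z)\mid u'Z]=c\,\phi_s(u'Z)/\phi_1(u'Z)$. Its second moment is $c^2$ times

$$\int\frac{\phi_s^2(x)}{\phi_1(x)}\,dx=\frac1{s\sqrt{2\pi}}\int e^{-(2-s)x^2/(2s)}\,dx=\frac1{\sqrt{1-(s-1)^2}}. \tag{3.4}$$

Substituting in (3.1) yields (3.3). Minimizing $V$ therefore means maximizing $|u'Bu|$. This quantity is at most $\max_i|\beta_i|$, with equality at $u=v_j$. □

GHS go on to choose further directions one at a time, each being best given the earlier ones. The same computation shows that these directions are also best when chosen jointly.

PROPOSITION 3.1. *Under the assumptions of Theorem 3.1, number the eigenvectors so that $|\beta_1|\ge\dots\ge|\beta_n|$, and let $1\le k\le n$. Among $n\times k$ matrices $U$ with $U'U=I_k$, the matrix with columns $v_1,\dots,v_k$ minimizes $E[\mathrm{Var}[f(Z)\mid U'Z]]$.*

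The proof is in the Appendix.

## 4. CONCLUDING REMARKS

In the proof of the main theorem, inequality (2.3) does the work of the Gaussian large deviations principle, Varadhan's lemma, the truncation for the value $-\infty$, and the higher moment condition. It also shows which points of $D$ matter. In the stratification theorem, identity (3.2) replaces the conditional covariance calculation, the block determinants, and the majorization argument. It also explains the ranking criterion: $\lambda_i/(1-\lambda_i)$ is the change in the variance of $v_i'Z$ when the normal density is reweighted by the payoff.

Both arguments use densities on $\mathbf R^n$. We make no claim about the continuous-time theory, where such densities are not available.

## APPENDIX

*Proof of Proposition 3.1.* Let $\gamma_1,\dots,\gamma_k$ be the eigenvalues of $U'BU$, in decreasing order of absolute value. As in the proof of Theorem 3.1,

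$$E[f(Z)\mid U'Z]=c\,\frac{\phi_S(U'Z)}{\phi_{I_k}(U'Z)},\qquad S=I_k+U'BU.$$

In an orthonormal eigenbasis of $S$, the second moment factors into $k$ integrals of the form (3.4). Thus

$$E[\mathrm{Var}[f(Z)\mid U'Z]]=\det(I-2A)^{-1/2}-c^2\prod_{i=1}^k(1-\gamma_i^2)^{-1/2}.$$

For $U=(v_1,\dots,v_k)$ we have $|\gamma_i|=|\beta_i|$, so it suffices to prove the standard bound $|\gamma_i|\le|\beta_i|$ for general $U$. By counting dimensions, the span of the first $i$ eigenvectors of $U'BU$ contains a unit vector $x$ such that $Ux$ is orthogonal to $v_1,\dots,v_{i-1}$. Then

$$|\gamma_i|\le\|U'BUx\|\le\|BUx\|\le|\beta_i|.\qquad\square$$

*The convexity step in GHS.* Following their equation (A.6), GHS maximize

$$R(x_2,\dots,x_n)=\left(\frac{\prod_{i=2}^n(1-x_i)}{\prod_{i=1}^n(1-\lambda_i)}-1\right)^2$$

over the convex hull of all ordered selections of $n-1$ of the eigenvalues. They assert that $R$ is convex and conclude that its maximum is at a vertex.

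Take $(\lambda_1,\lambda_2,\lambda_3)=(\frac25,\frac15,-\frac15)$. The largest vertex value is $(2/3)^2$, attained at $(\frac15,-\frac15)$ and $(-\frac15,\frac15)$. At the midpoint of these two vertices, $R(0,0)=(53/72)^2>(2/3)^2$. So $R$ is not convex, and its maximum over the hull is not at a vertex. The theorem itself is correct, as Theorem 3.1 shows.
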